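# Essential Components and the Solvability of Generalized Order Tensor Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Qi and Wei proved that a block tensor of type $\mathbb R_0$ with nonzero degree is of type $\mathbb Q$. We show that the number of solutions of a generalized order tensor complementarity problem is at least the number of essential components of any admissible set of directions to which the problem is confined. This gives a sufficient condition for type $\mathbb Q$ which is strictly weaker than theirs in every order $N\ge3$ and dimension $I\ge 2$. For $I\ge3$ and open sets of directions, our bound is the exact minimum over all block tensors, of arbitrary order, whose min-maps have the same signs. In particular, for $I\ge3$, all block tensors with given signs are of type $\mathbb Q$ if and only if they are of type $\mathbb R_0$ with nonzero degree. For type $\mathbb R_0$ and $I\ge3$, we also show that the degree is nonzero if and only if type $\mathbb Q$ survives the addition of redundant tensors of the same order. These converse statements fail for $I=2$.

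**AMS subject classifications:** 90C33, 15A69, 55M25

**Key words:** Generalized order tensor complementarity problems, degree theory, essential components, number of solutions.

## 1. Introduction

The generalized order tensor complementarity problem (GOTCP) of Che, Qi and Wei [2] contains both the tensor complementarity problem and the vertical linear complementarity problem of Cottle and Dantzig [3]. A basic question is which block tensors are of type $\mathbb Q$, that is, give a solvable problem for all constant vectors. The main existence result [2, Theorem 3.1] states that type $\mathbb R_0$ and nonzero degree are sufficient.

The linear case is due to Gowda and Sznajder [9]. Gowda [7] proved that, for one tensor, the same two hypotheses allow arbitrary terms of lower order, and Gowda and Sossa [8] treated weakly homogeneous variational inequalities. Results of this form are also known for vertical and extended horizontal tensor problems [12, 16]. Without the $\mathbb R_0$ condition, copositivity gives solvability for a restricted set of constant vectors [7, Theorem 7.1], and examples of $\mathbb Q$ tensors that are not $\mathbb R_0$ are known [10].

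Both hypotheses of [2, Theorem 3.1] depend only on the signs of the components of the min-map. In this paper, we determine how many solutions these signs force once a set $X$ containing the feasible directions is given. We call a component of $X$ essential if it contains no solution of the homogeneous problem and has nonzero index. Every essential component carries a solution, whatever happens in the other components. The resulting criterion for type $\mathbb Q$ contains [2, Theorem 3.1]. It also applies to some block tensors that are not of type $\mathbb R_0$, and to some of degree zero.

The lower bound comes from localizing a homotopy argument. Most of the work lies in showing that it is exact when $I\ge3$ and $X$ is open. This also yields converses of [2, Theorem 3.1], one of which, to our knowledge, is new even for matrices.

Counting essential classes and then attaining the count is the pattern of the Nielsen–Wecken theory of fixed points [11]. In game theory, the index has been characterized by adding duplicate or inferior strategies by Govindan and Wilson [6], von Schemde and von Stengel [15], and Govindan, Laraki and Pahl [4, 5]. The idea of removing solutions by Hopf's theorem and realizing the new map by additional data appears in [4–6].

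The paper is organized as follows. Section 2 contains the notation and defines the index. In Section 3, we prove the existence results and give two examples. In Section 4, we show that the lower bound is attained. Section 5 contains the converse results, and Section 6 some concluding remarks.

## 2. Preliminaries

Throughout, $I\ge2$, $N\ge2$, $m=N-1$ and $n=I-1$. The set of real tensors of order $N$ and dimension $I$ is $T_{N,I}$. The maps $x\mapsto\mathcal Ax^m$ with $\mathcal A\in T_{N,I}$ are exactly the homogeneous polynomial maps of degree $m$ on $\mathbb R^I$. Inequalities, signs and the minimum $\wedge$ are understood componentwise.

Let $e$ be the vector of ones, and put
$$\Delta=\{u\ge0:e^\top u=1\},\qquad \Delta^\circ=\{u\in\Delta:u>0\}.$$
The *direction* of a nonzero $x\ge0$ is $x/e^\top x$. Let $\pi$ be the orthogonal projection onto $E=e^\perp$. We use $\pi$ to identify the affine hull of $\Delta$ with $E\cong\mathbb R^n$. A polynomial on $\Delta$ of degree at most $l$ extends to a form of degree $l$, on multiplying its terms by powers of $e^\top x$.

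### 2.1. Formulation of the problem

A *block tensor* is a family $\widehat{\mathcal A}=\{\mathcal A_1,\dots,\mathcal A_K\}$ in $T_{N,I}$. For $\widehat q=\{q_1,\dots,q_K\}$, the problem $\mathrm{GOTCP}(\widehat{\mathcal A},\widehat q)$ asks for a zero of
$$F_{(\widehat{\mathcal A},\widehat q)}(x)=x\wedge(\mathcal A_1x^m+q_1)\wedge\cdots\wedge(\mathcal A_Kx^m+q_K).$$
A vector $x$ is *feasible* if $F_{(\widehat{\mathcal A},\widehat q)}(x)\ge0$. We write
$$a_{ki}(x)=(\mathcal A_kx^m)_i,\qquad g(x)=\mathcal A_1x^m\wedge\cdots\wedge\mathcal A_Kx^m,\qquad F(x)=x\wedge g(x),$$
and call $F$ the *min-map* of $\widehat{\mathcal A}$.

The block tensor is of *type $\mathbb Q$* if the problem is solvable for every $\widehat q$. It is of *type $\mathbb R_0$* if $F$ vanishes only at the origin. In that case its GOTCP-degree, written $\deg\widehat{\mathcal A}$, is the local degree of $F$ at the origin. Put
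$$L=\{u\in\Delta:F(u)\ge0\},\quad L^\circ=\{u\in\Delta:F(u)>0\},\quad Z=\{u\in\Delta:F(u)=0\}.$$
Thus type $\mathbb R_0$ means $Z=\emptyset$.

**Lemma 2.1.** *Suppose that the vectors $F_{(\widehat{\mathcal A},\widehat q^{\,j})}(x^j)$ are nonnegative and bounded, that $\|x^j\|\to\infty$, and that $\widehat q^{\,j}=o(\|x^j\|^m)$. Then every limit point of the directions of $x^j$ lies in $Z$.*

*Proof.* Pass to a subsequence whose directions converge to $u$. Dividing $\mathcal A_k(x^j)^m+q_k^j\ge0$ by $(e^\top x^j)^m$ gives $g(u)\ge0$. If $u_i>0$, then $x_i^j\to\infty$, so $\min_k(a_{ki}(x^j)+q^j_{ki})$ is bounded. Hence $g_i(u)=0$. $\square$

### 2.2. Degree and semialgebraic maps

If $O\subseteq\mathbb R^l$ is open and $f:O\to\mathbb R^l$ is continuous with compact zero set, then $\deg(f,O)$ denotes its Brouwer degree at zero. We use additivity, excision, the product formula, and homotopy invariance in the following form [13].

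**(D)** Let $O\subseteq[0,1]\times\mathbb R^l$ be relatively open, with slices $O_s$. If $(s,x)\mapsto f_s(x)$ is continuous on $O$ and has compact zero set, then $\deg(f_s,O_s)$ does not depend on $s$.

The next lemma is a standard form of Hopf's theorem.

**Lemma 2.2.** *Let $n\ge2$, let $O\subseteq\mathbb R^n$ be open and connected, and let $f:O\to\mathbb R^n$ be continuous with compact zero set and degree zero. Then $f$ can be changed on a compact subset of $O$ to a continuous map without zeros.*

*Proof.* By smoothing and Sard's theorem, we may assume that $f$ has finitely many zeros. A compactly supported diffeomorphism of $O$ moves them into a small ball. Hence they lie in the interior of an embedded closed ball $B\subset O$. The map $f/\|f\|$ on $\partial B$ has degree zero, so it is null-homotopic by Hopf's theorem [14, §7]. Thus $f|_{\partial B}$ extends over $B$ without zeros. $\square$

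We also use two facts from [1].

**(S1)** A semialgebraic map $\mathbb R^I\to\mathbb R^I$ has finite fibres over almost all points.

**(S2)** (Łojasiewicz inequality.) If $f,h$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq h^{-1}(0)$, then $|f|\ge c|h|^M$ for some $c>0$ and some positive integer $M$.

### 2.3. Basic definitions

A set $X$ is *admissible* if it is locally connected and $L\subseteq X\subseteq\Delta$. Every relatively open or semialgebraic subset of $\Delta$ containing $L$ is admissible. The connected components of $X$ are open and closed in $X$. Hence only finitely many of them meet $L$, and each meets $L$ in a compact set.

**Definition 2.1.** A component $V$ of an admissible set $X$ is *regular* if $V\cap Z=\emptyset$. Its *index* is then
$$\operatorname{ind}V=\deg(\pi F,\,V\cap L^\circ).$$
A regular component of nonzero index is *essential*. The number of essential components is denoted by $\nu(\widehat{\mathcal A},X)$.

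The index is well defined. Indeed, $V\cap L^\circ$ is open in the affine hull of $\Delta$. At a zero of $\pi F$ in the compact set $V\cap L$, the vector $F$ is a nonzero nonnegative multiple of $e$. So all these zeros lie in $L^\circ$.

**Definition 2.2.** A problem is *confined to $X$* if the origin is not feasible and every feasible vector has its direction in $X$.

**Definition 2.3.** Two block tensors of dimension $I$ are *sign equivalent* if their min-maps have the same signs at every point of $\mathbb R^I_+$, or equivalently of $\Delta$. Their orders and their numbers of tensors may differ.

**Lemma 2.3.** *Let $V$ be a regular component of an admissible set $X$.*

*(a) The index is unchanged if $F$ is replaced on $V\cap L$ by a continuous map with the same signs. In particular, sign equivalent block tensors have the same admissible sets, regular components and indices.*

*(b) For the open cone $\Omega_V=\{ru:r>0,\ u\in V\cap L^\circ\}$, we have $\deg(F-e,\Omega_V)=\operatorname{ind}V$.*

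*(c) If $\widehat{\mathcal A}$ is of type $\mathbb R_0$, then the indices of the components of $X$ add up to $\deg\widehat{\mathcal A}$.*

*Proof.* (a) The linear homotopy preserves signs. By the argument after Definition 2.1, its projection has a compact zero set in $[0,1]\times(V\cap L^\circ)$.

(b) We may assume $V\cap L\neq\emptyset$. Let $c=\min_{V\cap L}\max_iF_i>0$. On $\Omega_V$ consider
$$f_s(ru)=(ru)\wedge\big(r^{1+s(m-1)}g(u)\big)-e,\qquad s\in[0,1].$$
At a zero we have $ru\ge e$, so $r\ge1$, and therefore $rF(u)\le e\le r^mF(u)$. This gives $r\le1/c$ and $F(u)\ge c^me$. Hence the zero set is compact, and $f_1=F-e$ has the same degree as $f_0$.

Use the coordinates $(u,r)$ in the domain and $(\pi y,e^\top y)$ in the range. They define the same orientation of $\mathbb R^I$. In these coordinates,
$$f_0=\big(r\,\pi F(u),\ r\,e^\top F(u)-I\big).$$
Consider the linear homotopy to $(\pi F(u),r-1)$. At its zeros, $\pi F(u)=0$ and $r$ is a positive continuous function of $u$ and the homotopy parameter. So its zero set is compact, and the product formula gives (b).

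(c) By Lemma 2.1, the homotopy $F-se$, $s\in[0,1]$, has compact zero set. Thus $\deg\widehat{\mathcal A}=\deg(F-e,\mathbb R^I)$. The zeros of $F-e$ lie in the disjoint cones $\Omega_V$, and (b) applies. $\square$

## 3. Existence results

Our first theorem makes no assumption on the components that are not essential.

**Theorem 3.1.** *Let $X$ be admissible for $\widehat{\mathcal A}$, and let $\mathrm{GOTCP}(\widehat{\mathcal A},\widehat q)$ be confined to $X$. For each essential component $V$ of $X$, the solutions with direction in $V$ form a nonempty compact set. In particular, there are at least $\nu(\widehat{\mathcal A},X)$ solutions.*

*If, in addition, $\widehat q$ lies outside a null set depending only on $\widehat{\mathcal A}$, then at least $|\operatorname{ind}V|$ solutions have their direction in $V$.*

*Proof.* Let $\Sigma\subseteq[0,1]\times\mathbb R^I$ be the zero set of
$$f_s(x)=F_{(\widehat{\mathcal A},s\widehat q)}(x)-(1-s)e,$$
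and let $(s,x)\in\Sigma$. If $s=0$, then $x\ne0$ and its direction lies in $L$. If $s>0$, then $s^{-1/m}x$ is feasible for $\widehat q$. In both cases $x\neq0$ and its direction lies in $X$.

The direction is therefore a continuous map $\Sigma\to X$, and the preimage $\Sigma_V$ of $V$ is open and closed in $\Sigma$. If $\Sigma_V$ were unbounded, Lemma 2.1 would give a point of $Z$ in the closure of $V$. Since $Z\subseteq X$ and $V$ is closed in $X$, this point would lie in $V$, contrary to regularity. Hence $\Sigma_V$ is compact.

Apply (D) on the complement $O$ of $\Sigma\setminus\Sigma_V$. By excision and Lemma 2.3(b),
$$\deg\big(F_{(\widehat{\mathcal A},\widehat q)},O_1\big)=\deg(F-e,O_0)=\operatorname{ind}V. \tag{3.1}$$
This proves the first assertion.

For nonempty sets $J$ of indices and $J'$ of pairs $(k,i)$, consider the map $x_J\mapsto(a_{ki}(x_J,0))_{(k,i)\in J'}$. By Sard's theorem, for almost every $\widehat q$ and all $J,J'$, the vector $(-q_{ki})_{(k,i)\in J'}$ is a regular value of this map.

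For such a $\widehat q$, let $x\ne0$ be a solution with support $J$, and let $J'$ consist of all pairs with $a_{ki}(x)+q_{ki}=0$. Every $i\in J$ occurs in a pair of $J'$, while surjectivity of the derivative gives $|J'|\le|J|$. So each $i\in J$ occurs exactly once and no other $i$ occurs. Consequently $F_{(\widehat{\mathcal A},\widehat q)}$ is smooth near $x$, with an invertible block triangular Jacobian. Each solution thus contributes $\pm1$ to (3.1). $\square$

Each form $a_{ki}$ gives an admissible set
$$X_{ki}=\{u\in\Delta:a_{ki}(u)\ge0\}.$$

**Theorem 3.2.** *If each $X_{ki}$ has an essential component, then $\widehat{\mathcal A}$ is of type $\mathbb Q$. Moreover, there are at least $\nu(\widehat{\mathcal A},X_{ki})$ solutions whenever $q_{ki}<0$. The hypothesis holds for every block tensor of type $\mathbb R_0$ with nonzero degree.*

*Proof.* If $\widehat q\ge0$, the origin is a solution. If $q_{ki}<0$, every feasible $x$ satisfies $a_{ki}(x)>0$. The problem is then confined to $X_{ki}$, and Theorem 3.1 applies. The last assertion follows from Lemma 2.3(c). $\square$

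**Remark 3.1.** The constant vectors may be replaced by continuous maps $q_k(x)=o(\|x\|^m)$. If some component $q_{ki}(x)$ is negative on $\mathbb R^I_+$, the zeros of the same homotopy satisfy $a_{ki}(x)\ge1-s-sq_{ki}(x)>0$. Hence every essential component of $X_{ki}$ again carries a solution. If $\Delta$ itself is essential, we use all of $\Sigma$ and need no sign condition. For $K=1$ and polynomial data, this last case is [7, Theorem 3.1].

The following example shows that the hypothesis of Theorem 3.2 implies neither type $\mathbb R_0$ nor nonzero degree.

**Example 3.1.** Let $N\ge3$, and let $\widehat{\mathcal C}=\{\mathcal C_1,\dots,\mathcal C_K\}$ be any block tensor of order $N$ in the variables $x'=(x_2,\dots,x_I)$. Put $\sigma=x_2+\dots+x_I$. Choose $\gamma\ge1$ with $|(\mathcal C_kx'^m)_i|\le(\gamma-1)\sigma^m$ for all $x'\ge0$ and all $k,i$. Define $\widehat{\mathcal A}$ by
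$$a_{k1}=x_1^m-4\gamma x_1^{m-1}\sigma+\gamma\sigma^m,\qquad a_{ki}=2x_1^m-4\gamma x_1^{m-1}\sigma+(\mathcal C_kx'^m)_i\quad(i\ge2).$$
All these forms are negative on the part of $\Delta$ where $x_1=\sigma$.

Where $\sigma<x_1$, put $y=\sigma/x_1$. The convex function $1-4\gamma y+\gamma y^m$ has exactly one root $y_0$ in $(0,1)$, and $y_0\le1/(3\gamma)$. For $y\le y_0$ and $i\ge2$,
$$a_{ki}-a_{k1}\ge(1-2\gamma y^m)x_1^m>0.$$
So this part of $L$ is the simplex $\Lambda=\{y\le y_0\}$. On $\Lambda$, the map $F$ has the signs of the homothety $\Lambda\to\Delta$ centred at $(1,0,\dots,0)$. The component of each $X_{ki}$ containing this vertex meets $L$ in $\Lambda$, so it is regular with index $1$. Hence $\widehat{\mathcal A}$ is of type $\mathbb Q$ for every $\widehat{\mathcal C}$.

Where $x_1<\sigma$, use the coordinates $w=x'/\sigma$ and $\psi=4\gamma z^{m-1}-2z^m$, where $z=x_1/\sigma$. The function $\psi$ is strictly increasing on $[0,1]$ and vanishes at $0$. Here $a_{k1}>a_{ki}$ for $i\ge2$. So on this part of $L$, the map $F$ has the signs of
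$$\big(\psi,\ w\wedge(h(w)-\psi e)\big),\qquad h(w)=\mathcal C_1w^m\wedge\dots\wedge\mathcal C_Kw^m.$$
Thus $\widehat{\mathcal A}$ is of type $\mathbb R_0$ if and only if $\widehat{\mathcal C}$ is. The choice $\widehat{\mathcal C}=0$ gives an example that is not of type $\mathbb R_0$, for all $N\ge3$, $I\ge2$ and $K\ge1$.

Now let $I\ge3$ and let $\widehat{\mathcal C}$ be of type $\mathbb R_0$, with min-map $F'$. Apply (D) to the projection of
$$\big(\psi,\ (w-s\psi e)\wedge(h(w)-\psi e)\big),$$
on the set where this vector is positive. The zero set is compact because $F'(w)\ne0$. At $s=1$, the projection is, up to a fixed linear isomorphism,
$$\big(\pi F'(w),\ 2\psi-e^\top F'(w)/(I-1)\big).$$
As in Lemma 2.3(b), the product formula gives $\deg\widehat{\mathcal A}=1+\epsilon\deg\widehat{\mathcal C}$, with a sign $\epsilon$ independent of $\widehat{\mathcal C}$.

Both values $\deg\widehat{\mathcal C}=\pm1$ occur. Take $\mathcal C_kx'^m=\sigma^{m-1}Mx'$, where $M$ is the identity, or the direct sum of $\left(\begin{smallmatrix}-1&2\\2&-1\end{smallmatrix}\right)$ and an identity matrix. Hence Theorem 3.2 covers block tensors of type $\mathbb R_0$ and degree zero for all $N\ge3$, $I\ge3$ and $K\ge1$.

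**Example 3.2.** Let $r\ge2$ be even and let $p_r$ be the Chebyshev polynomial of degree $r$. Choose affine coordinates $y$ on $\Delta$ with $[-1,1]^n\subset\Delta^\circ$. Let $c_1,\dots,c_I$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^n$. Define one tensor of order $2r+1$ by prescribing on $\Delta$
$$a_{1i}=4-\|v-c_i\|^2,\qquad v=4\big(p_r(y_1),\dots,p_r(y_n)\big).$$
The preimage of $(-4,4)^n$ under $v$ consists of $r^n$ boxes, each mapped diffeomorphically. So each $X_{1i}$ has $r^n$ components, all in $\Delta^\circ$.

The map $\pi g$ is an invertible linear function of $v$, and $g=3e$ where $v=0$. Hence $Z=\emptyset$, and the indices are, up to a common sign, the signs of the Jacobian of $v$ on the boxes. They add up to zero. Thus the tensor has degree zero, and yet there are at least $r^{I-1}$ solutions for every $q\not\ge0$.

## 4. The least number of solutions

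We now show that the bound in Theorem 3.1 is exact.

**Theorem 4.1.** *Let $I\ge3$, let $\widehat{\mathcal A}$ be any block tensor, and let $X$ be admissible and relatively open in $\Delta$. Among all problems $\mathrm{GOTCP}(\widehat{\mathcal B},\widehat p)$ confined to $X$, with $\widehat{\mathcal B}$ sign equivalent to $\widehat{\mathcal A}$, the least number of solutions is exactly $\nu(\widehat{\mathcal A},X)$. It is attained with $K+1$ tensors, whose order may exceed $N$.*

The construction starts with positive constant vectors and adds one constraint in each row. The new constraints exclude all the old solutions. We shape them so that at most one new solution arises in each component of $X$, in a prescribed direction. The assumptions of Theorem 4.1 are in force throughout this section.

The solutions of $\mathrm{GOTCP}(\widehat{\mathcal A},\{d,\dots,d\})$ correspond, through $x=z^+$, to the solutions of $z^--g(z^+)=d$. Here $z^\pm$ are the positive and negative parts of $z$. By (S1), we can fix $d>0$ for which there are finitely many solutions. Let $S$ be the set of directions of the nonzero ones, and put
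$$\alpha(u)=\max\Big\{0,\ \max_i\frac{-g_i(u)}{d_i}\Big\},\qquad Y=(\Delta\setminus X)\cup S.$$
The function $\alpha$ vanishes exactly on $L$. For $t>0$, the inequality $g(u)+td\ge0$ means $t\ge\alpha(u)$, and $g(u)+td>0$ means $t>\alpha(u)$. By homogeneity,
$$t>0,\quad u\wedge(g(u)+td)=0\quad\Longrightarrow\quad u\in S,\quad t=\alpha(u). \tag{4.1}$$
Every point of $S$ arises in this way, so the compact set $Y$ is disjoint from $L$.

Let $V_1,\dots,V_l$ be the components of $X$ that meet $L$. A continuous function $\tau:\Delta\to(0,\infty)$ is called a *level* if $\tau<\alpha$ on $Y$ and
$$U:=\{\tau>\alpha\}=U_1\cup\dots\cup U_l$$
with connected sets $U_j\subseteq V_j$. Then $V_j\cap L\subseteq U_j$ and $\overline{U_j}\subseteq V_j\setminus S$. The sets $U_j^\circ=U_j\cap\Delta^\circ$ are open and connected. For a level $\tau$, put
$$H(u)=u\wedge(g(u)+\tau(u)d).$$

**Lemma 4.1.** *A level exists. For every level, $H$ has no zero, $\{H>0\}=U\cap\Delta^\circ$, and $\pi H$ has compact zero set in each $U_j^\circ$. If $V_j$ is regular, then $\deg(\pi H,U_j^\circ)=\operatorname{ind}V_j$.*

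*Proof.* Since $n\ge2$ and $S$ is finite, $V_j\setminus S$ is connected. So the compact set $V_j\cap L$ has a connected relatively open neighbourhood $U_j$ with closure in $V_j\setminus S$. With $U=\bigcup U_j$ and the convention $\operatorname{dist}(u,\emptyset)=1$, a level is
$$\tau(u)=\frac{\alpha(u)}{1+\operatorname{dist}(u,U)}+\operatorname{dist}(u,\Delta\setminus U).$$

For any level, $H\ne0$ by (4.1), and the description of $\{H>0\}$ is immediate. The zero set of $\pi H$ in $U_j^\circ$ is therefore the compact set $\{u\in\overline{U_j}:H(u)\in\mathbb R_+e\}$.

Suppose that $V_j$ is regular, and put $H_s=u\wedge(g+s\tau d)$. This map has no zero on $\overline{U_j}$, by regularity for $s=0$ and by (4.1) for $s>0$. On $O=\{(s,u):u\in U_j,\ H_s(u)>0\}$, the zero set of $\pi H_s$ is the compact set
$$\{(s,u)\in[0,1]\times\overline{U_j}:H_s(u)\in\mathbb R_+e\}.$$
Since $O_0=V_j\cap L^\circ$ and $O_1=U_j^\circ$, the last assertion follows from (D). $\square$

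Choose one point of $V_j\cap L^\circ$ for each essential $V_j$, and one point of $V_j\cap Z$ for each $V_j$ that is not regular. Let $W\subseteq L$ be the set of chosen points. Then
$$|W\setminus Z|=\nu(\widehat{\mathcal A},X). \tag{4.2}$$
For $y\in\mathbb R^I$, write $y_{\min}=\min_iy_i$ and $[y]=y-y_{\min}e$. The vector $[y]\ge0$ depends only on $\pi y$, and vanishes exactly when $\pi y=0$.

**Lemma 4.2.** *For every level there is a continuous map $\varphi:\Delta\to\mathbb R^I$, polynomial near each point of $W$, such that the zero set of $R_\varphi=H\wedge[\varphi]$ is $W$.*

*Proof.* We use two observations.

(i) If $u\in U\cap\Delta^\circ$, then $R_\varphi(u)=0$ if and only if $\pi\varphi(u)=0$.

(ii) If $u\notin U\cap\Delta^\circ$ and $\varphi(u)=H(u)$, then $R_\varphi(u)\ne0$.

The first holds because $H(u)>0$. For the second, $R_\varphi(u)=0$ would give $H(u)\ge0$, hence $H(u)_{\min}=0$, and then $R_\varphi(u)=H(u)\neq0$.

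Start with $\varphi=H$. We change it on a compact subset of each $U_j$. Put $\kappa=\deg(\pi H,U_j^\circ)$.

*Case 1: $U_j$ contains no point of $W$.* Then $V_j$ is regular with index zero, so $\kappa=0$. Lemma 2.2 removes all zeros of $\pi\varphi$ in $U_j^\circ$.

*Case 2: the chosen point $w$ lies in $U_j^\circ$.* Identify $E$ with $\mathbb C\times\mathbb R^{n-2}$. Let $P(\zeta,y)$ be $(\zeta^\kappa,y)$, $(\bar\zeta^{\,-\kappa},y)$ or $(|\zeta|^2,y)$, according as $\kappa>0$, $\kappa<0$ or $\kappa=0$. The only zero of $P$ is the origin, with local degree $\kappa$.

By a cutoff supported in $U_j^\circ$, make $\varphi(u)=P(u-w)$ near $w$. The degree on $U_j^\circ$ is still $\kappa$. Hence $\pi\varphi$ has compact zero set and degree zero on the connected set $U_j^\circ\setminus\{w\}$. Apply Lemma 2.2 there.

*Case 3: the chosen point $w\in U_j$ lies on the boundary of $\Delta$.* Choose indices with $w_{i_1}>0=w_{i_0}$. The vector $c=H(w)$ lies in the open convex cone $\Gamma=\{y:y_{i_1}>y_{i_0}\}$. Take $\delta>0$ so small that $3\delta$ is less than every positive coordinate of $w$, and that
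$$B=\{u\in\Delta:\|u-w\|\le3\delta\}$$
satisfies $B\subset U_j$ and $H(B)\subset\Gamma$. Considering component $i_1$, we obtain a third observation.

(iii) If $u\in B$ and $\varphi(u)\in\Gamma$, then $R_\varphi(u)\ne0$.

By convex interpolation in $B$, make $\varphi=c$ for $\|u-w\|\le2\delta$. This changes neither the zeros nor the degree.

Let $C=\{v\in E:v_i\ge0\text{ whenever }w_i=0\}$ be the tangent cone at $w$. Choose a closed cap $D$ of the unit sphere of $E$ in the interior of $C$. It is a disc of dimension $n-1\ge1$, and $(-D)\cap C=\emptyset$.

Maps $(D,\partial D)\to(E\setminus\{0\},\pi c)$ of every degree exist. Hence there is a continuous $\Theta:D\times[\delta,2\delta]\to\mathbb R^I$ with the following properties:

- $\Theta=c$ on $\partial D\times[\delta,2\delta]$ and on $D\times\{2\delta\}$;
- $\pi\Theta\ne0$ on $D\times\{\delta\}$;
- $\pi\Theta$, regarded as a function of $w+rv$, has degree $-\kappa$.

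For $v\in D$ and $0<r\le2\delta$, redefine
$$\varphi(w+rv)=\Theta(v,\max\{r,\delta\}).$$
All these points lie in $U_j^\circ$. Now $\varphi$ is continuous except possibly at $w$, and $\pi\varphi$ has compact zero set and degree zero in $U_j^\circ$. Remove these zeros by Lemma 2.2. By (i)–(iii), $R_\varphi$ has no zero in $U_j\setminus\{w\}$.

For small $r>0$ and unit vectors $v\in C$, we still have $\varphi(w+rv)=\Phi(v)$, where $\Phi$ is continuous, $\pi\Phi\ne0$, and $\Phi=c$ off $D$. Since $-D$ misses $C$, the map $\Phi$ extends to an even continuous map on the whole unit sphere. Approximate it uniformly by an even polynomial map $P$. Multiplying its terms by powers of $\|v\|^2$, we may assume that $P$ is homogeneous of positive even degree.

If the approximation is close enough, every nontrivial nonnegative combination of $\Phi(v)$ and $P(v)$ has nonzero projection, and lies in $\Gamma$ for $v\in C\setminus D$. By a cutoff in a small ball, make $\varphi(u)=P(u-w)$ near $w$. Then $\varphi$ is continuous and $\varphi(w)=0$. By (i) and (iii), $w$ is the only new zero of $R_\varphi$. $\square$

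For a continuous map $\beta:\Delta\to\mathbb R^I$, put
$$G_\beta(u)=u\wedge\big(g(u)+\beta(u)_{\min}\,d\big)\wedge[\beta(u)],$$
and consider the conditions
$$\beta>0\text{ on }\Delta,\qquad \beta_{\min}<\alpha\text{ on }Y,\qquad G_\beta^{-1}(0)=W. \tag{4.3}$$

**Lemma 4.3.** *Some polynomial map $\beta$ satisfies (4.3).*

*Proof.* Take $\tau$ and $\varphi$ as above. On $U$, the zeros of $R_\varphi$ are those of $u\wedge[\varphi]$. So we may make $\tau$ constant near each point of $W$, keeping $\tau>\alpha$ on $U$, without changing the zeros of $R_\varphi$.

Put $\beta=\tau e+\varepsilon\varphi$ with $\varepsilon>0$. Then $G_\beta$ has the same zeros as
$$u\wedge\big(g+(\tau+\varepsilon\varphi_{\min})d\big)\wedge[\varphi],$$
which tends uniformly to $R_\varphi$ as $\varepsilon\to0$. Fix a compact neighbourhood of $W$ in $U$. On it, the middle term is positive for small $\varepsilon$, so the zeros are the points of $W$. Outside it, $R_\varphi$ is bounded away from zero. Hence $\beta$ satisfies (4.3) for small $\varepsilon$, and it is polynomial near each point of $W$.

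Let $\rho(u)=\prod_{w\in W}\|u-w\|^2$, an empty product being $1$. By (S2) near $W$ and compactness elsewhere, $\|G_\beta\|\ge c\rho^M$ on $\Delta$ for some $c>0$ and $M\geq1$. Choose a polynomial map $P$ having the same Taylor polynomial of order $2M$ as $\beta$ at every point of $W$. Then $(\beta-P)/\rho^M$ extends continuously to $\Delta$. Approximate it within $\eta$ by a polynomial map $Q$. The polynomial map $\beta'=P+\rho^MQ$ satisfies
$$\|\beta'-\beta\|\le\eta\rho^M\quad\text{on }\Delta.$$
The vector $G_\beta(u)$ is a Lipschitz function of $\beta(u)$, uniformly in $u$. For small $\eta$, we therefore have $\|G_{\beta'}-G_\beta\|\le c\rho^M/2$, and $\beta'$ satisfies (4.3). $\square$

**Lemma 4.4.** *Let $\beta$ be continuous and satisfy (4.3). For $u\in\Delta$ and $t>0$, put*
$$\Psi(u,t)=u\wedge(g(u)+td)\wedge(\beta(u)-te).$$
*If $\Psi(u,t)\ge0$, then $u\in X\setminus S$. The zeros of $\Psi$ are the pairs $(w,\beta(w)_{\min})$ with $w\in W$.*

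*Proof.* The inequality $\Psi\ge0$ gives $\alpha(u)\le t\le\beta(u)_{\min}$, so $u\notin Y$. At a zero with $t<\beta(u)_{\min}$, the last term is positive, and (4.1) gives $u\in S$, a contradiction. For $t=\beta(u)_{\min}$, we have $\Psi(u,t)=G_\beta(u)$. $\square$

*Proof of Theorem 4.1.* The lower bound follows from Theorem 3.1 and Lemma 2.3(a).

To attain it, take $\beta$ from Lemma 4.3 and put $\rho_0(u)=\prod_{w\in W\cap Z}\|u-w\|^2$. For sufficiently large $m'$, there are tensors of order $m'+1$ such that, on $\Delta$,
$$\mathcal B_ku^{m'}=\rho_0(u)\,\mathcal A_ku^m\quad(1\le k\le K),\qquad \mathcal B_{K+1}u^{m'}=\rho_0(u)\beta(u).$$
The min-map of $\widehat{\mathcal B}$ on $\Delta$ is $u\wedge\rho_0g\wedge\rho_0\beta$. Where $\rho_0>0$, it has the signs of $F$, since $\beta>0$. Where $\rho_0=0$, both maps vanish. Hence $\widehat{\mathcal B}$ is sign equivalent to $\widehat{\mathcal A}$.

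Let $\widehat p=\{d,\dots,d,-e\}$. The origin is not feasible, and a feasible vector $ru$ must have $\rho_0(u)>0$. When $\rho_0(u)>0$, the vector $F_{(\widehat{\mathcal B},\widehat p)}(ru)$ has the signs of $\Psi(u,t)$ with $t=1/(r^{m'}\rho_0(u))$. By Lemma 4.4, the problem is confined to $X$, and its solutions correspond bijectively to the points of $W\setminus Z$. Now use (4.2). $\square$

## 5. Converse results

Taking $X=\Delta$, we find that both hypotheses of [2, Theorem 3.1] are necessary if only the signs of the min-map are known.

**Theorem 5.1.** *For $I\ge3$, the following statements are equivalent:*

*(a) $\widehat{\mathcal A}$ is of type $\mathbb R_0$ and $\deg\widehat{\mathcal A}\ne0$;*

*(b) every block tensor sign equivalent to $\widehat{\mathcal A}$ is of type $\mathbb Q$.*

*Proof.* By Lemma 2.3(c), $\nu(\widehat{\mathcal A},\Delta)$ is $1$ if (a) holds and $0$ otherwise. A problem that is not confined to $\Delta$ is solved by the origin. Apply Theorem 4.1. $\square$

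For block tensors of type $\mathbb R_0$, we need not raise the order or change the given tensors. Call $\mathcal B\in T_{N,I}$ *redundant* for $\widehat{\mathcal A}$ if
$$\mathcal Bx^m>0\quad\text{and}\quad\mathcal Bx^m>g(x)\qquad\text{for all nonzero }x\ge0.$$
Appending redundant tensors leaves the min-map on $\mathbb R_+^I$ unchanged. For $N=2$, redundant matrices have positive entries.

**Theorem 5.2.** *Let $I\ge3$, $N\ge2$, and let $\widehat{\mathcal A}$ be of type $\mathbb R_0$. Then $\deg\widehat{\mathcal A}\ne0$ if and only if every block tensor obtained by appending finitely many redundant tensors (possibly none) is of type $\mathbb Q$.*

*Proof.* If the degree is nonzero, apply Theorem 5.1. Suppose that it is zero. We may assume $L\ne\emptyset$, since otherwise $\widehat q=\{-e,\dots,-e\}$ is infeasible. Use Section 4 with $X=\Delta$. Then $W=\emptyset$, so (4.3) is preserved under small uniform perturbations of $\beta$. Lemma 4.3 gives a polynomial map $\beta$ satisfying (4.3).

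For $N=2$, we can also arrange that the components of $\beta$ are concave. In this case $\alpha$ is convex, so a sufficiently small positive constant $\tau$ is a level. Take $\varphi$ from Lemma 4.2. Since $R_\varphi$ has no zero, we may replace $\varphi$ by a close polynomial approximation. Subtracting a large multiple of $\|u\|^2e$ makes its components concave on $\Delta$ and leaves $[\varphi]$ unchanged. As in the proof of Lemma 4.3, $\beta=\tau e+\varepsilon\varphi$ satisfies (4.3) for small $\varepsilon>0$.

For points $u^1,\dots,u^J\in\Delta$, put
$$\beta^j(u)=\beta(u^j)+D\beta(u^j)(u-u^j)+M\|u-u^j\|^2e,$$
where $D\beta$ is the derivative. For a large $M$, independent of the points, $\beta^j\ge\beta>0$ on $\Delta$. For $N=2$, concavity allows us to take $M=0$. If the points form a sufficiently fine net, then $\widetilde\beta=\beta^1\wedge\dots\wedge\beta^J$ is uniformly close to $\beta$, and so satisfies (4.3).

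Each $\beta^j$ has degree at most $m$. Hence there are $\mathcal B_j\in T_{N,I}$ with $\mathcal B_ju^m=\lambda\beta^j(u)$ on $\Delta$, and they are redundant for large $\lambda$. Give each $\mathcal A_k$ the constant vector $d$ and each $\mathcal B_j$ the constant vector $-\lambda e$. The origin is not feasible. By Lemma 4.4, applied to $\widetilde\beta$ with $t=r^{-m}$, no vector $ru$ is a solution. $\square$

The restriction $I\ge3$ cannot be removed from Theorems 4.1, 5.1 and 5.2.

**Example 5.1.** Let $I=2$ and $K=1$. Define a tensor of order $41$ by prescribing on $\Delta$
$$g_1+\mathrm ig_2=-(1+\mathrm i)(1+4\mathrm iu_1u_2)^{20}.$$
The map $g$ has no zero and equals $-e$ at both vertices. So the tensor is of type $\mathbb R_0$ and $L\subset\Delta^\circ$. Its degree is $\deg(\pi g,L^\circ)$, which is zero because $g$ is invariant under the reflection of $\Delta$. A continuous argument of $g$ is
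$$\theta=-3\pi/4+20\arctan(4u_1u_2),$$
where $\pi$ now denotes the number. It takes the values $\pi/4$, $2\pi+\pi/4$ and $4\pi+\pi/4$ in $\Delta^\circ$.

We claim that every sign equivalent $\widehat{\mathcal B}$, say of order $m'+1$, is of type $\mathbb Q$. If $\mathrm{GOTCP}(\widehat{\mathcal B},\widehat p)$ had no solution, then
$$f(u,t)=u\wedge\bigwedge_k\big(\mathcal B_ku^{m'}+tp_k\big)$$
would have no zero on $\Delta\times[0,\infty)$. Let $\vartheta$ be a continuous argument of $f$. Then $f\ge0$ exactly when $\vartheta$ lies in one of the intervals $J_l=[2\pi l,2\pi l+\pi/2]$, $l\in\mathbb Z$.

Since $\widehat p\not\ge0$, the map $f(\cdot,t_1)$ avoids $\mathbb R_+^2$ for large $t_1$. So $\vartheta(\cdot,t_1)$ stays between two consecutive intervals $J_l$ and $J_{l+1}$. For each $u$, the set $\{t:f(u,t)\ge0\}$ is convex, so $\vartheta(u,\cdot)$ meets at most one of the intervals. It follows that $\vartheta(\cdot,0)$ can meet only $J_l$ and $J_{l+1}$.

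On $\Delta^\circ$, however, $f(\cdot,0)$ has the signs of $g$. Hence $\vartheta(\cdot,0)-\theta$ stays within $\pi/2$ of a fixed multiple of $2\pi$, and $\vartheta(\cdot,0)$ meets three of the intervals. This contradiction proves the claim.

## 6. Concluding remarks

We replaced the $\mathbb R_0$ condition and the total degree by conditions on single components of a set of directions. For $I\ge3$ and open sets of directions, the number of essential components is exactly the number of solutions forced by that set and the signs of the min-map. The existence theorem of [2] corresponds to $X=\Delta$.

Theorem 3.2 is a sufficient condition for an individual block tensor, and our necessity statements concern sign classes and redundant extensions. We have not determined the least number of solutions for $I=2$, where Example 5.1 exhibits a further obstruction. The proofs also give no bound on the order in Theorem 4.1 or on the number of appended tensors in Theorem 5.2.
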